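\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\bar{X}}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Sharp Informational Confidence Bounds\\ for Self-Normalized Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the probability that $t\,I(\Xb_t;\mu)$ reaches a level $\delta$ before time $n$, where $I$ is the rate function of a bound $\phi$ on the exponential moments of the increments.
Under the hypotheses of Garivier's inequality, its prefactor $2e\lceil\delta\log n\rceil$ is reduced, to first order, to $\sqrt{\delta/\pi}\,\log n$ for every fixed $\phi$, and to $\delta\log(n/\delta)$ uniformly in $\phi$, both tails included. The two leading constants are optimal.
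The proof rests on an energy estimate for the law of the first crossing time.
The case of bounded variables is worked out uniformly in the mean.
\end{abstract}

\section{Introduction}
When the data decide how many observations are collected, a confidence interval has to be valid for many sample sizes at once. This paper determines the first-order cost of that requirement.

\subsection{Motivating Examples}
\subsubsection{Bandit Problems}
The KL-UCB algorithm~\cite{GC11,CGMMS13} plays the arm with the largest upper confidence bound. The number of rewards drawn from an arm therefore depends on their values, and the cost of uniformity over sample sizes enters the amount of exploration.

\subsubsection{Context Tree Estimation}
Estimators of the memory of a source compare empirical transition laws, each computed from the random number of occurrences of a context~\cite{GL11}. There, the same cost enters the penalty that guards against over-estimation.

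\subsection{Earlier Approaches}
Let $\Xb_t$ be the average of $t$ observations with expectation $\mu$, and let $I(\cdot;\mu)$ be the rate function in their Chernoff bound. Both examples lead to the quantity
\[p_n(\delta)=P\left(\exists t\in\{1,\dots,n\}:\ t\,I(\Xb_t;\mu)\geq\delta\right).\]
By peeling, Garivier~\cite[Theorem~1]{G13} (see also~\cite{GC11}) obtained for $n\geq2$
\begin{equation}\label{eq:old}
p_n(\delta)\leq 2e\lceil\delta\log n\rceil e^{-\delta}.
\end{equation}
When $I(\cdot;\mu)$ is log-concave, Theorem~2 of~\cite{G13} gives the smaller prefactor $2\sqrt e\,\lceil\frac12\sqrt\delta\log n\rceil$.

Shin, Ramdas and Rinaldo~\cite{SRR21} extended peeling to general thresholds. For a constant threshold, their bound on each tail is $\inf_{k\geq1}k\exp(-\delta n^{-1/k})$, which for large $\delta$ has the same first order as~\eqref{eq:old}.
Kaufmann and Koolen~\cite{KK21} treat several arms and an infinite horizon with mixture martingales, and Maillard~\cite{M17} treats multi-parameter exponential families.
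In the sub-Gaussian case, the method of mixtures of Robbins and Siegmund~\cite{RS70} is known to give unimprovable boundaries~\cite{HRMS21}.

Limit theorems point to the order $\sqrt\delta$ rather than $\delta$. This is so when $n$ is proportional to $\delta$ in a fixed exponential family~\cite{W78}, and when $\delta$ is close to $\log\log n$~\cite{DE56}. These results concern one i.i.d.\ sequence at a time, and give no inequality for finite $n$ and $\delta$.

\subsection{Sharp Informational Bounds}
We show that, with no assumption beyond those of~\eqref{eq:old}, the price $\delta$ per unit of $\log t$ is paid only up to a time proportional to $\delta$. For one of the two tails, this time is $12\delta$ whatever the rate function. Afterwards each tail costs about $\sqrt{\delta/(4\pi)}$ per unit of $\log t$, as for a Brownian motion.

Section~\ref{sec:dev} contains this result (Theorem~\ref{th:main}), its main tool (Proposition~\ref{prop:energy}), and the matching lower bounds (Theorem~\ref{th:lower}). Section~\ref{sec:app} deals with exponential models and with bounded variables (Theorem~\ref{th:bounded}).

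\section{Self-Normalized Deviation Inequalities}\label{sec:dev}
Let $(X_t)_{t\geq1}$ be real variables adapted to a filtration $(\mathcal F_t)_{t\geq0}$, and put $S_t=X_1+\dots+X_t$ and $\Xb_t=S_t/t$. Let $\phi:\R\to\R\cup\{+\infty\}$ be convex, finite near $0$ and differentiable at $0$, with $\phi(0)=0$ and $\phi'(0)=\mu$. We assume that
\begin{equation}\label{eq:H}
\E\left[e^{\lambda X_t}\mid\mathcal F_{t-1}\right]\leq e^{\phi(\lambda)}\qquad(\lambda\in\R,\ t\geq1),
\end{equation}
and set $I(x;\mu)=\sup_\lambda\{\lambda x-\phi(\lambda)\}$. This contains the setting of~\cite{G13}. We may take $\phi$ lower semicontinuous: passing to its closure leaves $I$ unchanged and preserves~\eqref{eq:H} by Fatou's lemma. Write $\log_+=\max\{\log,0\}$ and
\[\gamma_\delta=\sqrt{\frac{\delta+9/8}{\pi}}\;.\]

\begin{theorem}\label{th:main}
There is a number $\rho\in[12,\infty)$, depending only on $\phi$, such that for all $\delta>0$ and $n\geq1$,
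\[p_n(\delta)\leq\left[\gamma_\delta\log_+\frac n\delta+\delta\log\left(1+2\min\left\{\frac n\delta,\rho\right\}\right)+\delta\log25+5\right]e^{-\delta}.\]
If $\lambda\mapsto\phi(\lambda)-\lambda\mu$ is even, then $\rho=12$.
\end{theorem}

Each term of the minimum gives an improvement of~\eqref{eq:old}. Uniformly in $\phi$,
\begin{equation}\label{eq:unif}
p_n(\delta)\leq\left[(\delta+\gamma_\delta)\log\left(1+\frac{2n}\delta\right)+\delta\log25+5\right]e^{-\delta},
\end{equation}
so the leading constant $2e$ becomes $1$ and the second tail is free to first order. For each $\phi$, with $C_\phi=\log(25+50\rho)$,
\begin{equation}\label{eq:fixed}
p_n(\delta)\leq\left[\gamma_\delta\log_+\frac n\delta+C_\phi\,\delta+5\right]e^{-\delta},
\end{equation}
so the coefficient of $\log n$ is of order $\sqrt\delta$ without any log-concavity.

\subsection{Proof of Theorem~\ref{th:main}}
Subtracting $\mu$ from the observations, we assume that $\mu=0$. Then $\phi\geq0$, and we write $I(x)$ for $I(x;0)$. We have $I(0)=0$, and for $x>0$ the supremum defining $I(x)$ can be restricted to $\lambda>0$. Lower deviations are upper deviations of $(-X_t)$, so we study the events
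\[U_t=\{\Xb_t>0,\ tI(\Xb_t)\geq\delta\}.\]
By~\eqref{eq:H}, $W_t(\lambda)=\exp(\lambda S_t-t\phi(\lambda))$ is a non-negative supermartingale started at $1$.

\subsubsection{Small Times}
The first lemma is an elementary substitute for peeling. It does not use the shape of $\phi$.

\begin{lemma}\label{lem:small}
For all integers $1\leq n_0\leq n_1$,
\[P\left(\bigcup_{t=n_0}^{n_1}U_t\right)\leq\left[1+\delta\log\frac{2n_1+\delta}{2n_0+\delta}\right]e^{-\delta}.\]
\end{lemma}
\begin{IEEEproof}
Let $T$ be the first $t\geq n_0$ at which $U_t$ occurs, and $m_t=e^\delta P(T=t)$. For $k\geq n_0$ put
\[R_k=\E\left[e^{\delta T/k};\,T\leq k\right]=\sum_{t=n_0}^km_te^{-\delta(k-t)/k}.\]
On $\{T\leq k\}$, the average $\Xb_T$ lies in $J=\{x>0:I(x)\geq\delta/k\}$. For $x\in J$ and $u<\delta/k$, there is $\lambda>0$ with $\lambda x-\phi(\lambda)\geq u$. Optional stopping of $W(\lambda)$ gives $\E[e^{uT};\,T\leq k,\ \Xb_T\geq x]\leq1$. Let $u\uparrow\delta/k$. Then take $x=\min J$, or let $x\downarrow\inf J$ if there is no minimum. This shows that $R_k\leq1$, which also holds if $J$ is empty.

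Since $(k-1-t)/k\leq(k-1-t)/(k-1)$ for $t<k$, we have $R_k\geq m_k+e^{-\delta/k}R_{k-1}$ for $k>n_0$. Also $R_{n_0}=m_{n_0}$. Summing, and using $1-e^{-y}\leq2y/(2+y)$,
\[\sum_{k=n_0}^{n_1}m_k\leq R_{n_1}+\sum_{k=n_0+1}^{n_1}(1-e^{-\delta/k})R_{k-1}\leq1+\sum_{k=n_0+1}^{n_1}\frac{\delta}{k+\delta/2}\;.\]
Comparison with an integral concludes the proof.
\end{IEEEproof}

\subsubsection{An Energy Estimate}
For real $t>0$ and $\lambda>0$, let
\[g_\lambda(t)=\frac{\delta+t\phi(\lambda)}\lambda\;,\qquad c(t)=\inf_{\lambda>0}g_\lambda(t).\]
A minimizer is called an \emph{optimal tilt} at $t$ and is denoted by $\lambda_t$. For smooth $\phi$, it solves $\lambda\phi'(\lambda)-\phi(\lambda)=\delta/t$. The next bound depends on $\phi$ only through the ratio of two such tilts.

\begin{proposition}\label{prop:energy}
Let $0<s<n$, and suppose that an optimal tilt $\lambda_s$ exists. Then optimal tilts exist at all $t>s$, and any choice of them is non-increasing in $t$. With $A=\log(n/s)$ and $B=\log(\lambda_s/\lambda_n)$,
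\begin{equation}\label{eq:energy}
P\left(\bigcup_{s\leq t\leq n}U_t\right)\leq\left[\frac32+\sqrt{\frac{\delta AB+(A+B)^2/4}{2\pi}}\,\right]e^{-\delta}.
\end{equation}
If $B\leq A/2+\kappa$ with $\kappa\geq0$, the bracket is at most $\frac32+\frac12\gamma_\delta(A+\kappa)$.
\end{proposition}

The proof integrates the optional stopping inequalities against the law of the crossing time itself. This device is classical in capacity estimates for hitting probabilities, see~\cite{BPP95}. The point here is that, once symmetrized, the resulting kernel dominates a Gaussian kernel for every $\phi$. We first bound the Gaussian energy on an interval.

\begin{lemma}\label{lem:gauss}
Every positive measure $m$ on $[0,L]$ with finite mass $M$ satisfies
\[M^2\leq\left(\frac32+\frac L{\sqrt{2\pi}}\right)\iint e^{-(z-z')^2/2}\,m(dz)\,m(dz').\]
\end{lemma}
\begin{IEEEproof}
Let $\langle\cdot,\cdot\rangle$ be the positive semi-definite form defined on measures by the Gaussian kernel. Let $w$ have density $(2\pi)^{-1/2}$ on $[0,L]$, plus an atom of mass $1/2$ at each endpoint. For $z\in[0,L]$,
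\[\int e^{-(z-z')^2/2}w(dz')=1+h(z)+h(L-z),\qquad h(z)=\frac{e^{-z^2/2}}2-\int_z^\infty\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy.\]
We have $h(0)=h(\infty)=0$ and $h'(z)=e^{-z^2/2}((2\pi)^{-1/2}-z/2)$, so $0\leq h\leq1/(2\pi)$. Moreover $(2\pi)^{-1/2}\int_0^\infty h=1/4-1/(2\pi)$. Hence $\langle m,w\rangle\geq M$ and
\[\langle w,w\rangle\leq1+\frac L{\sqrt{2\pi}}+2\left(\frac14-\frac1{2\pi}\right)+h(L)\leq\frac32+\frac L{\sqrt{2\pi}}\;.\]
The Cauchy--Schwarz inequality gives the result.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:energy}]
\emph{The tilts.} If $r<t$ and $\phi(\lambda)<\infty$, then
\begin{equation}\label{eq:lines}
\frac{g_\lambda(t)}t-\frac{g_\lambda(r)}r=-\frac\delta\lambda\left(\frac1r-\frac1t\right).
\end{equation}
With $r=s$, this shows that $g_\lambda(t)\geq g_{\lambda_s}(t)$ for $\lambda\geq\lambda_s$. On $(0,\lambda_s]$, the map $\lambda\mapsto g_\lambda(t)$ is lower semicontinuous and tends to infinity at $0$. So an optimal tilt $\lambda_t$ exists, and we fix one for each $t>s$.

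For $r,t\in[s,n]$, define $D(t,r)=\lambda_r\,(g_{\lambda_r}(t)-c(t))\geq0$. For $r<t$, subtracting~\eqref{eq:lines} at $\lambda_t$ from~\eqref{eq:lines} at $\lambda_r$ gives
\begin{equation}\label{eq:pair}
\frac{D(t,r)}{t\lambda_r}+\frac{D(r,t)}{r\lambda_t}=\delta\left(\frac1r-\frac1t\right)\left(\frac1{\lambda_t}-\frac1{\lambda_r}\right).
\end{equation}
In particular $\lambda_t\leq\lambda_r$.

\emph{The crossing time.} We have $U_t\subset\{S_t\geq c(t)\}$. Indeed, $t\phi(\lambda)\geq\max\{0,\lambda c(t)-\delta\}$, so that $0<S_t<c(t)$ implies
\[tI(\Xb_t)\leq\sup_{\lambda>0}\min\{\lambda S_t,\ \delta-\lambda(c(t)-S_t)\}=\delta S_t/c(t)<\delta.\]
Let $T$ be the first integer $t\geq s$ with $S_t\geq c(t)$. Put $m_t=e^\delta P(T=t)$ and $M=\sum_tm_t$, all sums being over the integers of $[s,n]$. It suffices to bound $M$.

On $\{T=t\}$ we have $W_t(\lambda_r)\geq e^{\delta-D(t,r)}$. Optional stopping thus gives $\sum_tm_te^{-D(t,r)}\leq1$ for every $r$. Multiplying by $m_r$, summing over $r$ and symmetrizing, we get
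\begin{equation}\label{eq:quad}
\sum_{r,t}m_rm_t\,\frac{e^{-D(t,r)}+e^{-D(r,t)}}2\leq M.
\end{equation}

\emph{The kernel.} Fix $r<t$, and put $a=\log(t/r)$, $b=\log(\lambda_r/\lambda_t)$ and $q=1/(1+e^{a+b})$. Multiplying~\eqref{eq:pair} by $(1-q)r\lambda_t$ yields
\[qD(t,r)+(1-q)D(r,t)=\delta\,\frac{(1-e^{-a})(1-e^{-b})}{1+e^{-a-b}}=2\delta\,\frac{\sinh\frac a2\sinh\frac b2}{\cosh\frac{a+b}2}\leq2\delta\tanh\frac a2\tanh\frac b2\leq\frac{\delta ab}2\;.\]
With $y=(a+b)/2$, we also have
\[q\log(2q)+(1-q)\log(2(1-q))=y\tanh y-\log\cosh y\leq y^2/2,\]
since the middle expression vanishes at $0$ and has derivative $y/\cosh^2y$. Jensen's inequality with weights $q$ and $1-q$ now gives
\begin{equation}\label{eq:kernel}
\frac{e^{-D(t,r)}+e^{-D(r,t)}}2=q\,\frac{e^{-D(t,r)}}{2q}+(1-q)\,\frac{e^{-D(r,t)}}{2(1-q)}\geq e^{-Q(a,b)/2},\qquad Q(a,b)=\delta ab+\frac{(a+b)^2}4\;.
\end{equation}

\emph{Reduction to an interval.} Let $L=\sqrt{Q(A,B)}>0$ and consider the linear form
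\[\Lambda(a,b)=\frac1L\left(\frac{\delta(aB+bA)}2+\frac{(a+b)(A+B)}4\right).\]
Its coefficients are non-negative, $\Lambda(A,B)=L$, and expanding shows that
\[L^2\left(\Lambda(a,b)^2-Q(a,b)\right)=\tfrac14\delta(\delta+1)(aB-bA)^2\geq0.\]
The points $z_t=\Lambda(\log(t/s),\log(\lambda_s/\lambda_t))$ therefore lie in $[0,L]$, and $Q(a,b)\leq(z_t-z_r)^2$ in~\eqref{eq:kernel}. As $D(t,t)=0$, inequality~\eqref{eq:quad} implies
\[\sum_{r,t}m_rm_te^{-(z_t-z_r)^2/2}\leq M.\]
Lemma~\ref{lem:gauss} gives $M\leq3/2+L/\sqrt{2\pi}$, which is~\eqref{eq:energy}. The last claim follows from
\[Q\left(A,\tfrac A2+\kappa\right)=\left(\tfrac\delta2+\tfrac9{16}\right)A^2+\left(\delta+\tfrac34\right)A\kappa+\tfrac14\kappa^2\leq\left(\tfrac\delta2+\tfrac9{16}\right)(A+\kappa)^2.\]
\end{IEEEproof}

\subsubsection{Comparing the Two Tails}
It remains to control $B$. Convexity of $\phi$ is not enough for this, and we use the fact that~\eqref{eq:H} constrains a probability law on both sides at once.

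Let $\mathcal N$ be the set of laws $\nu$ such that $\int e^{\lambda x}\nu(dx)\leq e^{\phi(\lambda)}$ for all $\lambda$. They are centered, because $\phi(\lambda)=o(\lambda)$ at $0$. The conditional law of $X_t$ given $\mathcal F_{t-1}$ belongs to $\mathcal N$ almost surely, by~\eqref{eq:H} for rational $\lambda$ and Fatou's lemma. If $\mathcal N$ contains only the point mass at $0$, then $p_n(\delta)=0$ and we take $\rho=12$. Otherwise, define
\[\psi(\lambda)=\sup_{\nu\in\mathcal N}\log\int e^{\lambda x}\nu(dx),\qquad G(\lambda)=\sup_{\nu\in\mathcal N}\int(\cosh(\lambda x)-1)\,\nu(dx).\]
The function $\psi$ is convex and lower semicontinuous, $0\leq\psi\leq\phi$, and~\eqref{eq:H} holds with $\psi$. Replacing $\phi$ by $\psi$ can only increase $I$, so it suffices to prove the bound for $\psi$. Until the end of this proof, $I$, $U_t$, $g_\lambda$ and $\lambda_t$ refer to $\psi$.

Since $\int e^{\pm\lambda x}\nu(dx)\geq1$ for centered $\nu$,
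\begin{equation}\label{eq:G}
1+G(\lambda)\leq\max\left\{e^{\psi(\lambda)},e^{\psi(-\lambda)}\right\}\leq1+2G(\lambda).
\end{equation}
The function $G$ is lower semicontinuous and tends to $0$ at $0$. By the power series of $\cosh$, the ratio $G(\lambda)/\lambda^2$ is positive and non-decreasing on $(0,\infty)$. Hence $\ell=\sup\{\lambda>0:G(\lambda)\leq1/20\}$ is positive and finite, and
\begin{equation}\label{eq:ell}
G(\lambda)\leq\frac{\lambda^2}{20\,\ell^2}\quad(0\leq\lambda\leq\ell),\qquad G(5\ell)\geq\frac{25}{20}\;.
\end{equation}
For the second inequality, compare $G(5\ell)$ with $G(\ell')>1/20$ and let $\ell'\downarrow\ell$. Set
\[\Delta_\pm=\psi(\pm5\ell)-5\psi(\pm\ell),\qquad\rho_\pm=\max\{12,\,4/\Delta_\pm\},\qquad\rho=\max\{\rho_+,\rho_-\}.\]
By convexity $\Delta_\pm\geq0$. If $\Delta_+=0$, then $\psi$ is linear on $[0,5\ell]$, which contradicts $\psi(\ell)>0$ and $\psi(\lambda)=o(\lambda)$. The same argument applies to $\Delta_-$, so $\rho$ is finite.

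By~\eqref{eq:G} and~\eqref{eq:ell},
\[\max\{\Delta_+,\Delta_-\}\geq\log\frac94-5\log\frac{11}{10}=0.3343\ldots>\frac13\;.\]
Thus \emph{one of $\rho_+$ and $\rho_-$ equals $12$}. If $\phi$ is even, then so is $\psi$, and both equal $12$.

\subsubsection{Conclusion}
We claim that
\begin{equation}\label{eq:oneside}
e^\delta P\left(\bigcup_{t=1}^nU_t\right)\leq\frac52+\delta\log\left(1+2\min\left\{\frac n\delta,\rho_+\right\}\right)+\frac{\gamma_\delta}2\log_+\frac n\delta\;.
\end{equation}
Let $s=\rho_+\delta$. By Lemma~\ref{lem:small}, the times $t\leq\min\{n,s\}$ contribute at most $1+\delta\log(1+2\min\{n/\delta,\rho_+\})$. This settles the case $n\leq s$, so let $n>s$.

The convex function $\lambda\mapsto\delta+s\psi(\lambda)-\lambda g_\ell(s)$ vanishes at $\ell$ and equals $s\Delta_+-4\delta\geq0$ at $5\ell$. It is therefore non-negative beyond $5\ell$, that is, $g_\lambda(s)\geq g_\ell(s)$ for $\lambda\geq5\ell$. So there is an optimal tilt $\lambda_s\leq5\ell$.

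At time $n$, the inequality $g_{\lambda_n}(n)\leq g_{2\lambda_n}(n)$ gives $\delta/n\leq\psi(2\lambda_n)$. If $2\lambda_n\leq\ell$, then~\eqref{eq:G} and~\eqref{eq:ell} give $\psi(2\lambda_n)\leq\frac25(\lambda_n/\ell)^2$, whence
\[\lambda_n\geq\ell\sqrt{5\delta/(2n)}\;.\]
If $2\lambda_n>\ell$, the same bound holds because $\delta/n<1/12$. Therefore $B\leq\frac12\log(10n/\delta)=A/2+\kappa$ with $\kappa=\frac12\log(10\rho_+)$, and
\[A+\kappa=\log\frac n\delta+\frac12\log\frac{10}{\rho_+}\leq\log\frac n\delta\;.\]
Proposition~\ref{prop:energy} now proves~\eqref{eq:oneside}. The lower deviations satisfy the same bound with $\rho_-$. Adding the two bounds, and recalling that $\min\{\rho_+,\rho_-\}=12$, proves Theorem~\ref{th:main}.

\subsection{Optimality and Variants}
No attempt was made to optimize the constants $5$, $12$ and $25$. The leading terms of~\eqref{eq:unif} and~\eqref{eq:fixed}, however, cannot be improved.

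\begin{theorem}\label{th:lower}
(a) Let $p_n^*(\delta)$ be the supremum of $p_n(\delta)$ over all $\phi$ and all processes satisfying~\eqref{eq:H}. If $\delta\to\infty$, $n/\delta\to\infty$ and $\delta e^{-\delta}\log n\to0$, then
\[p_n^*(\delta)\sim\delta\log(n/\delta)\,e^{-\delta}.\]
(b) Let the $X_t$ be i.i.d.\ and non-degenerate, and let $\phi$ be their logarithmic moment-generating function, assumed finite near $0$. For $x\in\R$, let $\delta_n=\log\log n+\frac12\log\log\log n-\frac12\log(4\pi)+x$. Then the right-hand side of~\eqref{eq:fixed} at $\delta=\delta_n$ tends to $2e^{-x}$, and
\[\liminf_{n\to\infty}p_n(\delta_n)\geq1-\exp(-2e^{-x}).\]
\end{theorem}

The ratio of the two quantities in (b) tends to $1$ as $x\to\infty$. So there is no such law for which $\gamma_\delta$ can be replaced in~\eqref{eq:fixed} by $\theta\gamma_\delta$ with $\theta<1$, whatever the value of $C_\phi$.

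\begin{IEEEproof}
(a) The upper bound is~\eqref{eq:unif}. For the lower bound we make the average behave like a running minimum, whose boundary crossings were studied with martingales by Robbins and Siegmund~\cite{RS72}.

Let $Z_1,Z_2,\dots$ be i.i.d.\ standard exponential variables, $Y_t=\min_{i\leq t}Z_i$, and $\tau=\inf\{t:Y_t>\delta/t\}$. Take $X_t=-e^{-KZ_t}$, with its own logarithmic moment-generating function $\phi_K$ and rate function $I_K$. If $\delta/t<y<Y_t$ and $\lambda=e^{Ky}$, then as $K\to\infty$,
\[\lambda\Xb_t\to0,\qquad e^{\phi_K(\lambda)}=\E\exp\left(-e^{K(y-Z_1)}\right)\to e^{-y}.\]
Hence $\liminf_KI_K(\Xb_t)\geq y>\delta/t$. By Fatou's lemma, $p_n^*(\delta)\geq P(\tau\leq n)$.

For an integer $k\geq1$, stop the martingale $e^{t\delta/k}\mathbf 1\{Y_t>\delta/k\}$ at $\min\{\tau,k\}$. This gives $\E[e^{\delta\tau/k};\,\tau\leq k]=1$. Multiply by $\delta/k$ and sum over $j\leq k\leq n$, where $j=\lceil\delta\log(n/\delta)\rceil$:
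\[\delta\log\frac nj\leq P(\tau\leq n)\max_{j\leq t\leq n}\sum_{k=t}^n\frac\delta ke^{\delta t/k}.\]
The summand decreases in $k$, so the sum is at most
\[\frac\delta je^\delta+\delta\int_{1/n}^1\frac{e^{\delta y}}y\,dy\leq\frac\delta je^\delta+\delta\log n+\sum_{i\geq1}\frac{\delta^{i+1}}{i\cdot i!}\leq e^\delta\left(\frac\delta j+\delta e^{-\delta}\log n+1+\frac3\delta\right),\]
where we used $1/(i\cdot i!)\leq1/(i+1)!+3/(i+2)!$. The last parenthesis tends to $1$, and $\log(n/j)\sim\log(n/\delta)$.

(b) The limit of the upper bound is a direct computation. For the lower bound, normalize $X_t$ to have mean $0$ and variance $1$. The Darling--Erd\H{o}s theorem~\cite{DE56} states that for such variables, if $\E|X_1|^3<\infty$,
\[P\left(\max_{t\leq n}\frac{S_t}{\sqrt t}\leq r_n(x)\right)\to\exp(-e^{-x}),\qquad r_n(x)=\frac{2\log\log n+\frac12\log\log\log n-\frac12\log(4\pi)+x}{\sqrt{2\log\log n}}\;.\]
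This event is decreasing in the $X_t$, and the corresponding event for $-S_t$ is increasing. By Harris's inequality~\cite{H60}, the probability that both occur is at most the product of their probabilities. Fix $\varepsilon>0$. As $r_n(x+2\varepsilon)^2/2=\delta_n+2\varepsilon+o(1)$,
\[\liminf_nP\left(\exists t\leq n:\ S_t^2/(2t)\geq\delta_n+\varepsilon\right)\geq1-\exp(-2e^{-x-2\varepsilon}).\]
The same theorem, at horizon $\lceil\log n\rceil$, shows that the times $t\leq\log n$ contribute $o(1)$. Near $0$ we have $I(y)=y^2/2+O(|y|^3)$. So, uniformly in $t>\log n$,
\[tI\left(\pm\sqrt{2(\delta_n+\varepsilon)/t}\right)=\delta_n+\varepsilon+O\left(\delta_n^{3/2}/\sqrt{\log n}\right),\]
which exceeds $\delta_n$ for large $n$. Since $I$ is monotone on each side of $0$, letting $\varepsilon\to0$ concludes the proof.
\end{IEEEproof}

The horizon can also be removed. Let $k(t)=\lceil\log\log\max\{t,3\}\rceil$. For each $\beta>3/2$ there is a constant $C$, depending only on $\phi$ and $\beta$, such that for all $\delta\geq1$,
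\[P\left(\exists t\geq1:\ tI(\Xb_t;\mu)\geq\delta+k(t)+\beta\log k(t)\right)\leq C\delta e^{-\delta}.\]
Indeed, apply~\eqref{eq:fixed} with horizon $\lfloor\exp(e^k)\rfloor$ and level $d_k=\delta+k+\beta\log k$. The times with $k(t)=k$ contribute at most $e^{-\delta}k^{-\beta}\left(\gamma_{d_k}+(C_\phi d_k+5)e^{-k}\right)$, and it remains to sum over $k\geq1$.
The coefficient of $\log\log t$ is thus $1$, whereas it is larger than $1$ in~\cite[Theorem~3]{G13} and in~\cite{KK21}. The value $3/2$ is that of the classical integral test~\cite{F46}; see~\cite{RS70,B26} for its derivation by mixtures.

\subsection{Self-Normalized Form}
Suppose that $X_t$ is seen only when an $\mathcal F_{t-1}$-measurable variable $\varepsilon_t\in\{0,1\}$ equals $1$. Let $N(n)=\sum_{t\leq n}\varepsilon_t$, and let $\Xb(n)$ be the average of the values seen up to time $n$. List these values in order and continue the list with the constant $\mu$. Because $\varepsilon_t$ is predictable and $\lambda\mu\leq\phi(\lambda)$, the new sequence satisfies~\eqref{eq:H} in its own filtration. Every upper bound on $p_n(\delta)$ in this paper is therefore also an upper bound on
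\[P\left(N(n)\geq1,\ N(n)\,I(\Xb(n);\mu)\geq\delta\right).\]

\section{Application to Estimation}\label{sec:app}
If $\delta$ makes the right-hand side of~\eqref{eq:unif} at most $\alpha$, the sets $\{\mu:tI(\Xb_t;\mu)\leq\delta\}$, $t\leq n$, all contain the true mean with probability at least $1-\alpha$. In specific models, Proposition~\ref{prop:energy} gives a smaller threshold that still does not depend on the unknown parameter.

\subsection{One-Parameter Exponential Models}
For i.i.d.\ observations from a canonical exponential family, let $\phi$ be the logarithmic moment-generating function, so that $I$ is the Kullback--Leibler divergence in the mean parametrization. The optimal tilt solves $u(\lambda_t)=\delta/t$, where
\begin{equation}\label{eq:u}
u(\lambda)=\lambda\phi'(\lambda)-\phi(\lambda)=\int_0^\lambda\xi\,\phi''(\xi)\,d\xi=\lambda^2\int_0^1r\,\phi''(r\lambda)\,dr.
\end{equation}
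For Gaussian, Poisson and Gamma laws, $\phi''$ is non-decreasing and $u$ takes all positive values. Then $u(\lambda)/\lambda^2$ is non-decreasing, so $B\leq A/2$ with $s=1$. The upper deviations thus have probability at most $\frac12(3+\gamma_\delta\log n)e^{-\delta}$. For a quadratic $\phi$ this applies to both tails, and every sub-Gaussian process satisfies
\[p_n(\delta)\leq(3+\gamma_\delta\log n)e^{-\delta}.\]

\subsection{Bounded Variables}
Let $\kl(x,\mu)=x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu}$. For this rate function, the term of order $\delta$ in~\eqref{eq:fixed} can be removed, uniformly in $\mu$.

\begin{theorem}\label{th:bounded}
Suppose that $X_t\in[0,1]$ and $\E[X_t\mid\mathcal F_{t-1}]=\mu\in(0,1)$ for all $t$. For all $\delta\geq1$ and $n\geq1$,
\[P\left(\exists t\in\{1,\dots,n\}:\ t\kl(\Xb_t,\mu)\geq\delta\right)\leq\left[7+\gamma_\delta\log(4\delta n)\right]e^{-\delta}.\]
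\end{theorem}
\begin{IEEEproof}
By convexity of the exponential~\cite{H63}, \eqref{eq:H} holds with $\phi(\lambda)=\log(1-\mu+\mu e^\lambda)$, for which $I=\kl$. Replacing $X_t$ by $1-X_t$ exchanges the tails, so we prove half of the bound for upper deviations.

Put $\eta=\log\frac{1-\mu}\mu$ and $\eta_+=\max\{\eta,0\}$. Then $\phi''(\lambda)=e^{\eta-\lambda}/(1+e^{\eta-\lambda})^2$, and the function $u$ of~\eqref{eq:u} increases to $u_\infty=\log(1/\mu)$. Let $y=2\log(4\delta)$ and $\lambda^*=\eta_++y$. Since $\phi''(\lambda)\leq e^{\eta-\lambda}$,
\[u_\infty-u(\lambda^*)\leq(1+\lambda^*)e^{\eta-\lambda^*}\leq2(1+y)e^{-y}u_\infty\leq\frac{u_\infty}{2\delta}\;.\]
For the middle inequality, use $e^\eta\leq2(1-\mu)\leq2u_\infty$ when $\mu\geq1/2$. When $\mu<1/2$, use $\eta\leq u_\infty$, $u_\infty\geq\log2$ and $y\geq1$. The last inequality is $1+2\log(4\delta)\leq4\delta$.

No upper deviation is possible before time $\delta/u_\infty$. Let $s_0=\delta/u(\lambda^*)$, so that $s_0\leq(1+1/\delta)\,\delta/u_\infty$. By Lemma~\ref{lem:small}, the times $t<s_0$ contribute at most $(1+\delta\log(1+1/\delta))e^{-\delta}\leq2e^{-\delta}$.

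Let $s=\max\{1,s_0\}$. If $s\geq n$, at most one time remains, and it contributes at most $e^{-\delta}$. Otherwise $\lambda_n\leq\lambda_s\leq\lambda^*$. On $[0,\infty)$, the function $\phi''$ increases up to its maximum at $\eta_+$, and $(\log\phi'')'\geq-1$. Hence $\phi''(r\lambda_s)\geq e^{-y}\phi''(r\lambda_n)$ for all $r\in[0,1]$. By~\eqref{eq:u},
\[(\lambda_s/\lambda_n)^2\leq e^y\,u(\lambda_s)/u(\lambda_n)=e^y\,n/s.\]
Proposition~\ref{prop:energy} applies with $\kappa=y/2=\log(4\delta)$ and $A\leq\log n$. The times in $[s,n]$ thus contribute at most $\frac12(3+\gamma_\delta\log(4\delta n))e^{-\delta}$.
\end{IEEEproof}

For $n=10^4$ and $\delta=10$, the prefactor is about $506$ in~\eqref{eq:old} and about $31$ in Theorem~\ref{th:bounded}. At the same horizon, the threshold that guarantees a risk of $5\%$ falls from about $9.1$ to about $6.3$.

\end{document}
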